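# A Short Cascade Proof of Practical Ultimate Boundedness for Observer-Assisted LPV-$\mathcal H_\infty$ Tracking of AUVs on the Embedded Error Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Sabouri's practical uniform ultimate boundedness (UUB) theorem for an underactuated underwater vehicle with a three-stage current observer and an LPV-$\mathcal H_\infty$ correction. As in the original, the result concerns the embedded error model on a compact unsaturated operating set, with persistent excitation and positive embedding and observer margins. The observer, tracking and position errors satisfy a triangular system of differential inequalities, and a weighted sum gives the theorem. The small-gain condition reduces to positivity of the observer margin, and the differentiator time scale need not be small. The position estimate contains a constant term. It is absorbed into the stated bound because the tracking state contains the persistently excited angular rates.

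## 1. Introduction

### 1.1. Motivation

An autonomous underwater vehicle (AUV) can compensate an ocean current through its hydrodynamic model if it estimates its velocity relative to the water. Sabouri [1] combines such an estimate with a linear parameter-varying (LPV) correction and with Li's exponential modification of orientation (EMO) [2]. The main result, [1, Theorem 3], states that the embedded closed loop is practically UUB.

The argument in [1] treats the observer and controller as a feedback interconnection. It has six steps and rests on two earlier theorems and four lemmas. The error equations have a simpler structure than that argument uses.

### 1.2. Present study

The closest work is [1], and the present author knows of no other proof of its theorem. The guidance law comes from [2]. For planar motion, Li [3, Lemma 1] proves exponential decay of the ideal position error under a gain condition.

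Stability of skew-symmetrically coupled systems under persistent excitation goes back to Morgan and Narendra [4]. Explicit strict Lyapunov functions for such systems are given by Mazenc, de Queiroz and Malisoff [5], Maghenem and Loría [6], and Rueda-Escobedo and Moreno [7]. The device used below, adding a cross term and a Gramian term to an energy, is taken from [5, 6]. Weighted sums for cascades [8] and the scaling of the high-gain differentiator [9, Sec. 14.5] are also standard. These works supply ideas only, since every estimate needed is derived here.

### 1.3. Objectives and contributions

The objective is to prove [1, Theorem 3] directly from its error model and hypotheses. Three observations shorten the argument.

First, Stages 2 and 3 of the observer share an innovation and therefore have a common energy. The resulting observer estimate contains no tracking-error term, so there is no feedback loop to close.

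Second, one elementary position estimate holds at every distance and for all positive EMO gains.

Third, the trace of the excitation condition bounds the disturbance budget from below. This absorbs the constant in the position estimate.

**Table 1.** The two routes to the theorem.

| Component | In [1] | Here |
|---|---|---|
| Observer | Identifiability lemma, Stage-2 lemma, excitation and converse Lyapunov theory | One explicit quadratic form |
| Correction layer | Bounded-real lemma, Schur complements | One block of the LMI |
| Position | Quoted EMO lemma, two regions | One global inequality |
| Interconnection | Small gain, time-scale restriction | Weighted sum |

### 1.4. Paper organisation

Section 2 fixes the model and hypotheses. Section 3 states the results, Section 4 discusses their scope, and Section 5 concludes. Appendix A contains the proofs. Appendix B, which the theorem does not use, examines the constant in the position estimate.

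## 2. System Description and Problem Formulation

### 2.1. Kinematics and EMO

Let
$$m(\theta,\psi)=(\cos\theta\cos\psi,\ \cos\theta\sin\psi,\ -\sin\theta).$$
This map is 1-Lipschitz, because its partial derivatives are orthogonal and have norm at most one. The position $\eta_p$ and reference $p_d$ satisfy
$$\dot\eta_p=u_l\,m(\theta_l,\psi_l),\qquad \dot p_d=u_{ld}\,m(\theta_{ld},\psi_{ld}),\qquad p_d-\eta_p=p_e\,m_b, \tag{1}$$
where $p_e\ge0$ and $m_b=m(\theta_b,\psi_b)$. Polar angles lie in $[-\pi/2,\pi/2]$, and $\psi_{ld}-\psi_b$ is taken in $[-\pi,\pi]$.

For gains $c_u,c_\theta,c_\psi>0$, the EMO commands are
$$\theta^m=\theta_b+(\theta_{ld}-\theta_b)e^{-c_\theta p_e},\quad \psi^m=\psi_b+(\psi_{ld}-\psi_b)e^{-c_\psi p_e},\quad u^m=u_{ld}+c_up_eA^m. \tag{2}$$
Here $A^m=m_b^\top m(\theta^m,\psi^m)$, and likewise $A_{ld}=m_b^\top m(\theta_{ld},\psi_{ld})$. The tracking state is
$$x_e=(u_{le}^m,\theta_{le}^m,q,\psi_{le}^m,r)=(u^m-u_l,\ \theta^m-\theta_l,\ q,\ \psi^m-\psi_l,\ r). \tag{3}$$
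As specified in [1, Eq. (20)], $q$ and $r$ are the physical pitch and yaw rates. Put $d=(r,-q)^\top$.

### 2.2. Observer error dynamics

Stage 1 is a differentiator with time scale $\epsilon>0$ and gains $\alpha_1,\alpha_2>0$. Its scaled error $z=\big((\eta_p-\hat\eta_p^{(0)})/\epsilon,\ \dot\eta_p-\hat\eta_p^{(1)}\big)$ obeys
$$\dot z=\epsilon^{-1}A_hz+\begin{bmatrix}0\\ \ddot\eta_p\end{bmatrix},\qquad A_h=\begin{bmatrix}-\alpha_1I&I\\-\alpha_2I&0\end{bmatrix}, \tag{4}$$
and $A_h$ is Hurwitz. This stage supplies the sway and heave velocities with an error $n_y$ satisfying $\|n_y\|\le\|z\|$.

Stages 2 and 3 estimate the relative velocities $(v_r,w_r)$ and the body-frame current $\nu_c=(u_c,v_c,w_c)=R^\top V_c^n$, where $R$ is the attitude matrix. A tilde denotes true value minus estimate. Write
$$a=\tilde u_c,\qquad b=(\tilde v_r,\tilde w_r),\qquad c=(\tilde v_c,\tilde w_c),\qquad \tilde\eta=(b,a,c).$$

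Both stages [1, Eqs. (25)–(27)] feed back the innovation $b+c+n_y$, with positive diagonal gains $K_r=\operatorname{diag}(k_v,k_w)$ and $K_c=\operatorname{diag}(k_{cv},k_{cw})$. Stage 3 also copies the rotation $-(0,q,r)\times\nu_c$ and feeds back the surge residual
$$k_{cu}r_u=\frac{k_{cu}}{m_u}\big[H(u_r)-H(u_r+a)\big],\qquad H(s)=X_us+X_{u|u|}s|s|.$$
The linear part of this residual is $\mu a$, where $\mu(t)=-k_{cu}H'(u_r)/m_u$.

The actuator terms cancel on subtraction. The error model in the proof of [1, Theorem 1] is
$$\dot{\tilde\eta}=A_o(t)\tilde\eta+\Delta_o+f_o,\qquad \|f_o\|\le(\|K_r\|+\|K_c\|)\|z\|+\|\dot V_c^n\|, \tag{5}$$
where $\Delta_o$ is the remaining hydrodynamic mismatch. Written out, the linear part $\dot{\tilde\eta}=A_o\tilde\eta$ is
$$\dot b=-K_r(b+c),\qquad \dot a=-\mu a+d^\top c,\qquad \dot c=-ad-K_c(b+c). \tag{6}$$

### 2.3. Pre-stabilised error dynamics

The embedded tracking model is
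$$\dot x_e=A_{\rm cl}x_e+\tilde Ew_{\rm aug}+B_u\Delta v_{\rm ff}+\Delta_e, \tag{7}$$
where
$$A_{\rm cl}=\sum_i\lambda_i(t)\,(A_i+B_uW_iY^{-1}),\qquad \tilde E=\sum_i\lambda_i(t)\tilde E_i.$$
The scheduling weights $\lambda_i$ are non-negative and sum to one. The term $\Delta v_{\rm ff}$ is the feedforward and scheduling mismatch, and $\Delta_e$ collects the embedding and nonlinear residuals.

The matrices $Y\succ0$ and $W_i$ solve the vertex linear matrix inequalities (LMIs) [1, Eq. (52)] at level $\gamma>0$. Only their leading blocks are needed:
$$\begin{bmatrix}A_iY+YA_i^\top+B_uW_i+W_i^\top B_u^\top&\tilde E_i\\ \tilde E_i^\top&-\gamma I\end{bmatrix}\prec0. \tag{8}$$

### 2.4. Assumptions and problem

**Assumption 1 (Operating set).** For all $t\ge0$, the solution stays in a compact operating set $\mathcal X$ on which the actuators are unsaturated. There, $u_l\le\bar u$ and $0\le u_{ld}\le\bar V_d$, and the signals $u_r,d,\dot d,\ddot\eta_p$ have fixed bounds. Moreover, $\|\dot V_c^n\|\le\bar c_1$, $w_{\rm aug}\in\mathcal L_\infty$, and
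$$\|\Delta_o\|\le L_o\|\tilde\eta\|,\qquad \|\Delta v_{\rm ff}\|\le L_{\rm ff}\|\tilde\eta\|,\qquad \|\Delta_e\|\le\bar\Delta_{\rm emb}\|x_e\|. \tag{9}$$

**Assumption 2 (Excitation).** There are $\sigma_d,\alpha,T>0$ and $t_{\rm PE}\ge0$ such that:

- (E1) $-H'(u_r)\ge\sigma_d$ on $\mathcal X$;
- (E2) $\int_t^{t+T}d(s)d(s)^\top ds\succeq\alpha I_2$ for all $t\ge t_{\rm PE}$.

**Remark 1 (Origin of the hypotheses).** These are the standing hypotheses of [1].

- Confinement to $\mathcal X$ is Assumption 4 there. The accelerations are bounded by the plant equation, since the velocities, inputs and plant disturbance are bounded.
- The constants in (9) are those of [1, Sec. 3.4 and Appendix A]. Absorption of the nonlinear residual is standing condition (iv) of that section; see also Remark 2.
- (E1) is condition (A4a) of [1], written with the sign for which $H$ is a damping force.

**Problem 1.** Let $\xi=(p_e,\theta_{le}^m,\psi_{le}^m,x_e,\tilde\eta)$. Under these assumptions and the embedding-margin and small-gain conditions recalled in Section 3.4, prove the assertion of [1, Theorem 3]. That is, find a positively invariant sublevel set $\Omega_{c_0}\subset\mathcal X$ of a composite Lyapunov function such that, for all sufficiently small $\epsilon$, solutions starting in it satisfy
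$$\limsup_{t\to\infty}\|\xi\|\le c_\xi\sqrt{\bar\varepsilon'/\lambda},\qquad \bar\varepsilon'=\gamma^2\|w_{\rm aug}\|_\infty^2+c_\epsilon\epsilon+c_c\bar c_1^2+c_\Delta\bar\Delta_{\rm emb}^2. \tag{10}$$
The constants $c_\xi,\lambda>0$ and $c_\epsilon,c_c,c_\Delta\ge0$ must be independent of $\epsilon$.

## 3. Main Results

This section gives one estimate for each layer and then adds them.

### 3.1. Observer Lyapunov function

**Lemma 1 (Explicit observer certificate).** Under Assumptions 1 and 2, there are a symmetric matrix $P_o(t)$ and constants $\underline p,\bar p,q_o>0$ such that
$$\underline pI\preceq P_o\preceq\bar pI,\qquad \dot P_o+A_o^\top P_o+P_oA_o\preceq-q_oI\qquad(t\ge0). \tag{11}$$
The constants are independent of $\epsilon$ and of the solution, and $P_o(t)$ depends only on the values of $d$ on $[0,t]$.

*Proof.* See Appendix A.

### 3.2. Correction-layer dissipation

Choose $\delta>0$ so that every matrix in (8) is $\preceq-\delta I$. Evaluate these quadratic forms at $(Y^{-1}x_e,w_{\rm aug})$, multiply by $\gamma\lambda_i$, and sum. With $P=\gamma Y^{-1}$ and $Q=\gamma\delta Y^{-2}$, this gives
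$$2x_e^\top P(A_{\rm cl}x_e+\tilde Ew_{\rm aug})\le-x_e^\top Qx_e+\gamma^2\|w_{\rm aug}\|^2. \tag{12}$$

### 3.3. Position-error estimate

**Lemma 2 (Global EMO estimate).** Let $c_m=\min\{c_\theta,c_\psi\}$, $\kappa=\sqrt{1+\bar u^2}$ and $h=2\bar V_d/c_m+3c_u/c_m^2$. Under Assumption 1,
$$\frac{d}{dt}p_e^2\le-c_up_e^2+\frac{\kappa^2}{c_u}\|x_e\|^2+2h. \tag{13}$$

*Proof.* See Appendix A.

### 3.4. Closed-loop stability

Let $P_o$ be any matrix satisfying (11), and let $P,Q\succ0$ be any pair satisfying (12). Define the margins
$$\lambda_\Delta=\lambda_{\min}(Q)-2\|P\|\bar\Delta_{\rm emb},\qquad \lambda_o=q_o-2\bar pL_o.$$
The embedding-margin condition of [1] is $\lambda_\Delta>0$. It is unaffected by a common rescaling of $P$ and $Q$. The small-gain condition of [1] is
$$\lambda_c:=\frac{q_o/2-2\bar pL_o}{\bar p}>\frac{9c_1\|PB_u\|^2L_{\rm ff}^2}{\lambda_\Delta^2\,\underline p}, \tag{14}$$
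where $c_1\ge0$ is a coupling constant. It implies $\lambda_o>0$, and only this consequence is used.

**Theorem 1 (Practical UUB).** Consider the embedded model (1)–(8) under Assumptions 1 and 2, with $\lambda_\Delta>0$ and $\lambda_o>0$. There are positive constants $\beta,\nu,\lambda,c_\xi,c_\epsilon,c_c$, independent of $\epsilon$, $\bar c_1$, $w_{\rm aug}$ and the solution, with the following properties.

(a) For every $\epsilon>0$, every solution satisfying the assumptions obeys
$$\limsup_{t\to\infty}\|\xi\|\le c_\xi\sqrt{\bar\varepsilon/\lambda},\qquad \bar\varepsilon=\gamma^2\|w_{\rm aug}\|_\infty^2+c_\epsilon\epsilon^2+c_c\bar c_1^2. \tag{15}$$

(b) Put
$$V=x_e^\top Px_e+\beta\,\tilde\eta^\top P_o(t)\tilde\eta+\nu p_e^2.$$
Given $\epsilon_0,Z>0$, there is a finite level $c_{\rm inv}$, displayed in (22), such that $\Omega_{c_0}=\mathcal X\cap\{V\le c_0\}$ is positively invariant whenever $c_0\ge c_{\rm inv}$, $\epsilon\le\epsilon_0$ and $\|z(0)\|\le Z$.

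*Proof (sketch; full proof in Appendix A).* The three layer estimates are triangular, so suitable weights dominate both coupling terms. The first two estimates bound $x_e$ in terms of $\bar\varepsilon$. Since (E2) prevents $x_e$ from tending to zero, $h$ is at most a fixed multiple of $\bar\varepsilon$. ∎

The bound $Z$ appears because $\xi$ does not contain the differentiator state; the proof in [1] takes the differentiator error to be $O(\epsilon)$. Starting the differentiator at the measured position already makes $z(0)$ independent of $\epsilon$.

**Corollary 1 ([1, Theorem 3]).** The assertion of Problem 1 holds.

*Proof.* Condition (14) gives $\lambda_o>0$, so Theorem 1 applies. Take $\epsilon_0\le1$. Then $\epsilon^2\le\epsilon$, and (15) implies (10) for any $c_\Delta\ge0$. ∎

## 4. Discussion and Certificate Scope

**Remark 2 (Local form).** The matrix of Lemma 1 depends only on the past. With this choice, the proof of (b) gives $V\le c_0$ up to the first exit from $\mathcal X$. An exit therefore cannot occur through a constraint that is strict on $\{V\le c_0\}$. In particular, if this whole sublevel set lies in the interior of $\mathcal X$, as Step 6 of [1] presupposes, confinement follows and need not be assumed.

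A nonlinear residual bounded separately by $\ell\|x_e\|^2$ can be treated in the same way. Add the constraint $\|x_e\|\le\lambda_\Delta/(4\ell\|P\|)$ to $\mathcal X$ and halve $\lambda_\Delta$.

**Remark 3 (Meaning of the bound).** By (21) below, the hypotheses force a positive lower bound on $\bar\varepsilon$. This is a consequence of placing the physical rates in $x_e$. Thus neither (10) nor (15) gives convergence to zero at a fixed excitation level. The constant $c_\xi$ obtained here is large when $c_m$ or $\alpha/T$ is small. The separate bounds (20) are more informative, and they do not use the presence of $q,r$ in $x_e$.

**Remark 4 (Terms outside the embedded model).** Like the error model of [1], equation (5) omits the plant terms that the observer does not copy. These include the residual disturbance, surge forces other than damping and thrust, and the contribution of $\dot\nu_c$ to $(\dot v_r,\dot w_r)$. Sensor noise is absent from both (10) and (15). If such effects add at most $\bar f$ to $\|f_o\|$, the same proof applies with $\bar c_1+\bar f$ in place of $\bar c_1$. Nothing is asserted under saturation.

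## 5. Conclusion

On the embedded error model, under the operating-set, excitation and margin hypotheses, the practical-UUB theorem of [1] follows by adding three differential inequalities. The argument weakens the small-gain hypothesis to positivity of the observer margin and removes the upper restriction on $\epsilon$. It also replaces $\epsilon$ by $\epsilon^2$ in the disturbance budget and needs no separate $\bar\Delta_{\rm emb}^2$ term.

## Appendix A. Deferred proofs

### Proof of Lemma 1 (observer certificate)

All derivatives are taken along (6). Put $s=b+c$ and $y=(a,s)$. In the derivative of the energy
$$W=a^2+\|c\|^2+b^\top K_cK_r^{-1}b,$$
the rotation terms cancel, leaving
$$\dot W=-2\mu a^2-2s^\top K_cs\le-2k\|y\|^2,\qquad k=\min\{k_{cu}\sigma_d/m_u,\ k_{cv},\ k_{cw}\}.$$

To obtain decay in $c$, let
$$S(t)=e^{-t}I+\int_0^te^{\tau-t}d(\tau)d(\tau)^\top d\tau,\qquad\text{so that}\qquad \dot S=-S+dd^\top.$$
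The matrix $S$ is bounded, and $S\succeq\sigma I$ with $\sigma=e^{-T}\min\{\alpha,e^{-t_{\rm PE}}\}$. For $t\le t_{\rm PE}+T$ this follows from the first term, and afterwards from (E2) on $[t-T,t]$.

Set $U=c^\top Sc-a\,d^\top c$. The two terms $(d^\top c)^2$ in its derivative cancel:
$$\dot U=-c^\top Sc+(2Sc-ad)^\top\dot c+a(\mu d-\dot d)^\top c.$$
All coefficients are bounded, and $\dot c=-ad-K_cs$ is linear in $y$. Hence, for fixed constants $C$ and $C'$,
$$\dot U\le-\sigma\|c\|^2+C\|y\|(\|y\|+\|c\|)\le-\tfrac\sigma2\|c\|^2+C'\|y\|^2.$$

The form $W$ is positive definite and $U$ has bounded coefficients. Choose $M$ so large that $MW+U\ge\|\tilde\eta\|^2$ and $2Mk\ge C'+\sigma/2$. Since $b=s-c$,
$$\frac d{dt}(MW+U)\le-\tfrac\sigma2\big(\|y\|^2+\|c\|^2\big)\le-\tfrac\sigma6\|\tilde\eta\|^2.$$
The matrix $P_o$ of the quadratic form $MW+U$ satisfies (11). ∎

### Proof of Lemma 2 (EMO estimate)

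Since $m$ is 1-Lipschitz, the Cauchy–Schwarz inequality gives
$$\|u^m m(\theta^m,\psi^m)-\dot\eta_p\|\le|u_{le}^m|+\bar u\,\|(\theta_{le}^m,\psi_{le}^m)\|\le\kappa\|x_e\|.$$
By (1) and (2), therefore,
$$\tfrac12\tfrac d{dt}p_e^2\le-p_e\mathcal G+\kappa p_e\|x_e\|,\qquad \mathcal G=u_{ld}(A^m-A_{ld})+c_up_e(A^m)^2. \tag{16}$$
Now $A_{ld}\le1$ and $(A^m)^2\ge1-2(1-A^m)$. Also,
$$1-A^m=\tfrac12\|m(\theta^m,\psi^m)-m_b\|^2\le\pi^2e^{-2c_mp_e}.$$
It follows that
$$-p_e\mathcal G\le-c_up_e^2+\pi^2(\bar V_dp_e+2c_up_e^2)e^{-2c_mp_e}\le-c_up_e^2+h,$$
where the last step uses $pe^{-2c_mp}\le1/(2ec_m)$ and $p^2e^{-2c_mp}\le1/(ec_m)^2$. Young's inequality applied to $\kappa p_e\|x_e\|$ gives (13). ∎

### Proof of Theorem 1 (practical UUB)

*Step 1: observer and tracking estimates.* Variation of constants in (4), inserted in (5), gives
$$\|f_o(t)\|\le k_1e^{-\lambda_ht/\epsilon}\|z(0)\|+k_2\epsilon+\bar c_1, \tag{17}$$
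with $k_1,k_2,\lambda_h>0$ independent of $\epsilon$.

Let $V_o=\tilde\eta^\top P_o\tilde\eta$, $V_e=x_e^\top Px_e$ and $L=\|PB_u\|L_{\rm ff}$. By (9), (11), (12) and Young's inequality,
$$\begin{aligned}
\dot V_o&\le-\lambda_o\|\tilde\eta\|^2+2\bar p\|\tilde\eta\|\|f_o\|\\
&\le-\tfrac{\lambda_o}2\|\tilde\eta\|^2+\tfrac{2\bar p^2}{\lambda_o}\|f_o\|^2,\\[4pt]
\dot V_e&\le-\lambda_\Delta\|x_e\|^2+2L\|x_e\|\|\tilde\eta\|+\gamma^2\|w_{\rm aug}\|_\infty^2\\
&\le-\tfrac{\lambda_\Delta}2\|x_e\|^2+\tfrac{2L^2}{\lambda_\Delta}\|\tilde\eta\|^2+\gamma^2\|w_{\rm aug}\|_\infty^2.
\end{aligned} \tag{18}$$

*Step 2: weighted sum.* Set
$$\beta=\frac2{\lambda_o}\Big(1+\frac{2L^2}{\lambda_\Delta}\Big),\qquad \nu=\frac{c_u\lambda_\Delta}{4\kappa^2},\qquad \lambda=\min\Big\{\frac{\lambda_\Delta}{4\|P\|},\ \frac1{\beta\bar p},\ c_u\Big\}.$$
Write $V_{\rm in}=V_e+\beta V_o$, $g=2\beta\bar p^2/\lambda_o$ and $F=\gamma^2\|w_{\rm aug}\|_\infty^2+g\|f_o\|^2$. Then (18) gives
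$$\dot V_{\rm in}\le-\tfrac{\lambda_\Delta}2\|x_e\|^2-\|\tilde\eta\|^2+F.$$
Adding $\nu$ times (13) uses up half of the $\|x_e\|^2$ term. Hence
$$\dot V_{\rm in}\le-\lambda V_{\rm in}+F,\qquad \dot V\le-\lambda V+F+2\nu h. \tag{19}$$
By (17), $\limsup F\le\bar\varepsilon$ with $c_\epsilon=2gk_2^2$ and $c_c=2g$. Integrating (19) yields
$$\limsup_{t\to\infty}V_{\rm in}\le\frac{\bar\varepsilon}\lambda,\qquad \limsup_{t\to\infty}V\le\frac{\bar\varepsilon+2\nu h}\lambda. \tag{20}$$

*Step 3: ultimate bound and invariance.* The trace of (E2) is $\int_t^{t+T}(q^2+r^2)\ge2\alpha$. Since $q$ and $r$ are components of $x_e$, the first bound in (20) gives
$$\frac{2\alpha}T\le\limsup_{t\to\infty}\|x_e\|^2\le\frac{\bar\varepsilon}{\lambda\,\lambda_{\min}(P)}. \tag{21}$$
Thus $2\nu h\le C_h\bar\varepsilon$, where $C_h=\nu hT/(\alpha\lambda\,\lambda_{\min}(P))$. As $\|\xi\|^2\le p_e^2+2\|x_e\|^2+\|\tilde\eta\|^2$, the second bound in (20) proves (a) with
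$$c_\xi^2=(1+C_h)\max\Big\{\frac1\nu,\ \frac2{\lambda_{\min}(P)},\ \frac1{\beta\underline p}\Big\}.$$

Finally, let
$$c_{\rm inv}=\frac{\gamma^2\|w_{\rm aug}\|_\infty^2+g(k_1Z+k_2\epsilon_0+\bar c_1)^2+2\nu h}{\lambda}. \tag{22}$$
Under the conditions of (b), inequalities (17) and (19) give $\dot V\le-\lambda(V-c_0)$. So $e^{\lambda t}(V-c_0)$ is non-increasing, which proves (b). ∎

## Appendix B. Additional technical remarks

Step 5 of [1] uses a position inequality with no constant term. The proposition below shows that such an inequality can fail for the references allowed there, which satisfy $|\theta_{ld}|\le\theta_{ldM}<\pi/2$. This is why Lemma 2 carries the constant $h$. The proposition also gives a regime in which $h$ can be dropped.

**Proposition 1 (The constant in the position estimate).** Suppose $0<u_*\le u_{ld}\le\bar V_d$ and $p_e\le p_{e,\max}$, and let $\mathcal G$ be as in (16).

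(i) If $\theta_{ldM}>\pi/4$, then for all positive gains there are configurations with $\mathcal G<0$ and $p_e>0$ arbitrarily small. At these configurations, $x_e=0$ gives $\dot p_e=-\mathcal G>0$.

(ii) If $\theta_{ldM}<\pi/4$ and $c_u,c_\psi>0$ are fixed, then for each sufficiently small $c_\theta>0$ there is $\lambda_p>0$ with $\mathcal G\ge\lambda_pp_e$.

*Proof.* Put $\varphi=\psi_{ld}-\psi_b$, $\varphi^m=\varphi e^{-c_\psi p_e}$ and
$$\mathcal A(\theta,\varphi)=\cos\theta\cos\theta_b\cos\varphi+\sin\theta\sin\theta_b.$$
Then $\mathcal G/p_e=N+c_\theta D$, where
$$N=u_{ld}\cos\theta_{ld}\cos\theta_b\,\frac{\cos\varphi^m-\cos\varphi}{p_e}+c_u(A^m)^2,\qquad D=u_{ld}\,\frac{\mathcal A(\theta^m,\varphi^m)-\mathcal A(\theta_{ld},\varphi^m)}{c_\theta p_e}.$$
Both summands of $N$ are non-negative. The functions $N$ and $D$ extend continuously to $p_e=0$ and to $c_\theta=0$; the quotient in $N$ equals $c_\psi\varphi\sin\varphi$ at $p_e=0$. Since $\partial_\theta\mathcal A=(\sin\theta_b-\mathcal A\sin\theta)/\cos\theta$,
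$$D=u_{ld}(\theta_b-\theta_{ld})\frac{\sin\theta_b}{\cos\theta_{ld}}\qquad\text{whenever }c_\theta p_e=0\text{ and }A^m=0. \tag{23}$$

For (i), take $\theta_{ld}>\pi/4$, $\theta_b=\pi/2-\theta_{ld}$ and $\varphi=\pi$. At $p_e=0$ one has $A^m=0$, $N=0$ and $D<0$. The claim follows by continuity.

For (ii), suppose that $N+c_\theta D\le0$ along a sequence of configurations with $c_\theta\downarrow0$. By compactness, some limit point has $c_\theta=0$, $N=0$ and $D\le0$. There, $N=0$ forces $\mathcal A(\theta_{ld},\varphi^m)=0$ and $\cos\theta_b\sin\varphi^m=0$. Hence
$$\cos\theta_{ld}\cos\theta_b=|\sin\theta_{ld}\sin\theta_b|,$$
so $|\theta_b|=\pi/2-|\theta_{ld}|>|\theta_{ld}|$. Then (23) gives $D>0$, a contradiction. For each small $c_\theta>0$, the continuous function $N+c_\theta D$ therefore has a positive minimum $\lambda_p$. ∎

In case (ii), inequality (16) gives (13) with $h=0$ and with $\lambda_p$ in place of $c_u$. Theorem 1 then follows with $C_h=0$, without using (21).

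## References

[1] M. Sabouri, Observer-assisted relative-velocity compensation with LPV-$\mathcal H_\infty$ robust correction for 3D trajectory tracking of underactuated non-minimum-phase AUVs under ocean currents, arXiv:2607.23653 (2026).

[2] J.-H. Li, 3D trajectory tracking of underactuated non-minimum phase underwater vehicles, *Automatica* 155 (2023) 111149.

[3] J.-H. Li, PCT-based trajectory tracking for underactuated marine vessels, arXiv:2604.04537 (2026).

[4] A. P. Morgan, K. S. Narendra, On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$, *SIAM Journal on Control and Optimization* 15 (1977) 163–176.

[5] F. Mazenc, M. de Queiroz, M. Malisoff, Uniform global asymptotic stability of a class of adaptively controlled nonlinear systems, *IEEE Transactions on Automatic Control* 54 (2009) 1152–1158.

[6] M. Maghenem, A. Loría, Strict Lyapunov functions for time-varying systems with persistency of excitation, *Automatica* 78 (2017) 274–279.

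[7] J. G. Rueda-Escobedo, J. A. Moreno, Strong Lyapunov functions for two classical problems in adaptive control, *Automatica* 124 (2021) 109250.

[8] E. D. Sontag, A. Teel, Changing supply functions in input/state stable systems, *IEEE Transactions on Automatic Control* 40 (1995) 1476–1478.

[9] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.
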